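\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,natbib}
\usepackage[total={6.45in,8.75in}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\Mean}{\mathbb{E}}
\newcommand{\prob}{\mathrm{Pr}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{\Large\textbf{Long-Term Effects from Short Treatment Runs:\\ A/B Testing When the State Is Hidden}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marketplace experiments switch a single system between two policies, often faster than the system can settle. The long-term effect is then recovered by assuming that the Markov state is observed or that carryover is linear. Without such assumptions, existing methods need runs of constant treatment that outlast the carryover. We show that long runs can be avoided when the system evolves in continuous time, even if only the outcome is observed. Let the hidden state take values in an arbitrary space and jump at rate at most $\lambda$ per period. Then some design with bounded runs identifies the long-term effect if and only if $\lambda<\pi$. For $\lambda\le 1/4$, runs of length two suffice, and the minimax error from $T$ periods with runs of length at most $\ell\ge2$ is $T^{-\Theta(\min\{1,\ell\delta/\lambda\})}$, where $\delta$ is the mixing rate. For finite hidden state spaces and any $\lambda$, we classify all recurrent schedules: each one either gives a uniform $T^{-1/2}$ rate or fails to identify the effect. The alternating schedule fails, as does every periodic or permuted-block schedule, but detuning it by an arbitrarily small irrational amount succeeds. We also give sequential tests that are valid in finite samples.
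\end{abstract}

\section{Introduction}
A platform that tests a new dispatching or pricing policy often has one experimental unit, such as a city, and switches the whole unit between the old and the new policy over time. The launch decision depends on the effect of keeping the new policy permanently, which the experiment never does. In the ride-sharing study of \citet{shi2023}, the policy changes every thirty minutes. As those authors explain, such frequent switching cancels slowly varying noise. Its drawback is that every outcome reflects a mixture of the two policies.

\citet{shi2023} separate this mixture by modelling the data as a Markov decision process (MDP) with an observed state. Their identification argument needs no positivity assumption, so it covers the deterministic alternating design. It does need the recorded variables to carry all of the carryover effect. If part of the effect passes through something unrecorded, such as drivers' habits, the general remedy is to hold the treatment fixed until the past has washed out \citep{bojinov2023,huwager2022}. This gives up frequent switching.

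We ask whether the long-term effect can be learned when the state is hidden and the runs of constant treatment are short. There are three obstacles. (i) The treatment sequences of interest have probability zero under the design, so they cannot be recovered by importance sampling. (ii) There is no observed state on which to solve a Bellman equation, and the latent model itself need not be identifiable. (iii) There is one trajectory, it cannot be reset, and the experimenter wants to examine it repeatedly.

\subsection{Contributions}
We assume that the hidden state is a Markov jump process in continuous time. The treatment can change, and an outcome is recorded, once per period. The one-period transition operators $P_0$ and $P_1$ are then invertible, and
\begin{equation}\label{eq:key}
P_1=(P_1P_1P_0)(P_1P_0)^{-1}.
\end{equation}
Thus one period of treatment equals the block $110$ followed by the \emph{undoing} of the block $10$. An experimenter cannot undo a block, but can repeat it a varying number of times and extrapolate. We determine when this idea works and what it costs.

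First, we find the exact boundary of identification on general state spaces (Theorem \ref{thm:pi}). If the jump rate per period is at most $\lambda<\pi$, one fixed design with bounded runs estimates the long-term effect at a polynomial rate. Its maximal run length does not depend on the mixing time, the sample size or the desired accuracy. If $\lambda\ge\pi$, no design with bounded runs identifies the effect.

Second, for $\lambda\le1/4$ we determine the minimax exponent up to absolute constants, over all estimators and all adaptive designs with runs of length at most $\ell$ (Theorem \ref{thm:rate}). An explicit design attains it. Runs of length two give a polynomial rate, whereas strict alternation fails already with two hidden states.

Third, for finite hidden state spaces we give a necessary and sufficient condition on the schedule (Theorem \ref{thm:finite}). When it holds, the effect is estimable at rate $T^{-1/2}$ uniformly, with no observability, minimality or genericity condition on the latent model. The deterministic schedule $A_t=\lfloor (t+1)\theta\rfloor-\lfloor t\theta\rfloor$ satisfies it exactly when $\theta$ is irrational. The alternating design is the case $\theta=1/2$.

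Finally, both estimators lead to sequential tests that are updated online and control the type-I error in finite samples (Theorem \ref{thm:test}).

\subsection{Related work}
One line of work on carryover effects assumes an observed Markov state \citep{glynn2020,farias2022,kallus2022,shi2023}. A second allows hidden dynamics but takes the response to be linear in past treatments \citep{sun2024,liang2025}. In our model, treatments at any number of lags may interact.

The closest statistical work makes neither assumption and relies on long runs. \citet{bojinov2023} and \citet{hu2026} assume a finite carryover horizon and need runs that exceed it. The design in our Theorem \ref{thm:pi} is a random-duration switchback in the sense of \citet{hu2026}. Under geometric mixing with mixing time $t_{\rm mix}$, \citet{huwager2022} obtain nearly parametric rates from runs of length of order $t_{\rm mix}\log T$. They allow nonstationarity, which we do not. For partially observed MDPs, \citet{huwager2023} obtain a minimax exponent of order $1/t_{\rm mix}$ under an overlap condition that gives every run length positive probability. None of these results gives consistency when all runs are bounded and shorter than the carryover.

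In system identification, \citet{sontag2009} show that pulses of varying width identify generic finite-dimensional bilinear systems. \citet{petreczky2011} study persistent excitation of switched linear systems and exploit the invertibility that comes from sampling in continuous time. Their main condition for a universal input asks that every finite switching pattern occur with positive frequency. Our schedules omit almost all patterns.

Several of our tools come from elsewhere. Extrapolation to a negative amount of an added disturbance is the idea of SIMEX \citep{cook1994}. Related extrapolations appear in network experiments \citep{cortez2022}, and signed mixtures of feasible operations in quantum error mitigation \citep{temme2017}. The constant $\pi$ reflects aliasing, a known obstacle to identifying continuous-time models \citep{phillips1973}. Theorem \ref{thm:finite} uses reversible automata \citep{pin1992}, reduction to finite rings in the manner of \citet{malcev1940}, and polynomial ideals as in \citet{albert1985}. Our treatment of irrational $\theta$ adapts the graph-folding argument of \citet{berthe2015}.

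\subsection{Organization of the paper}
Section \ref{sec:form} sets up the model and settles identifiability. Section \ref{sec:test} develops the estimators and tests. Section \ref{sec:dis} discusses the scope of the results. All proofs are in the Appendix.

\section{Problem formulation}\label{sec:form}
\subsection{An MDP with a hidden state}
In period $t=0,1,\ldots$, the system starts in state $S_t\in\mathbb S$, receives treatment $A_t\in\{0,1\}$ and produces an outcome $Y_t\in[-1,1]$. The space $\mathbb S$ is an arbitrary standard Borel space, and the law of $S_0$ is arbitrary. Given the past, the law of $(Y_t,S_{t+1})$ depends only on $(S_t,A_t)$ and not on $t$. We write
\[
P_a(s,\cdot)=\prob(S_{t+1}\in\cdot\mid S_t=s,A_t=a),\qquad r_a(s)=\Mean(Y_t\mid S_t=s,A_t=a).
\]
The analyst observes only $\{(A_t,Y_t)\}_{t<T}$. Kernels act on bounded functions, and $\|\cdot\|$ is the supremum norm or the associated operator norm.

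Let $\cM(\lambda,\delta)$ be the class of systems that satisfy the following two conditions.

\medskip
\noindent (CT) Continuous time: $P_a=\exp\{\lambda(K_a-I)\}$ for some Markov kernels $K_0,K_1$.

\noindent (GM) Geometric mixing: $P_a$ has a stationary law $\nu_a$, and $|P_a^k(s,\mathcal S)-\nu_a(\mathcal S)|\le 2e^{-\delta k}$ for all $a,k,s$ and measurable $\mathcal S$.
\medskip

Condition CT says that within a period the state follows a Markov jump process with jump rate at most $\lambda$. It places no restriction on where the state jumps, and $K_0$ and $K_1$ may be unrelated. In GM, $1/\delta$ plays the role of the mixing time. We write $\cM_n(\lambda,\delta)$ for the subclass with $n$ hidden states. Every pair of irreducible continuous-time chains on $n$ states is covered for some $\lambda$ and $\delta$.

The long-term average treatment effect (ATE) is
\[
\tau=\eta_1-\eta_0,\qquad \eta_a=\nu_ar_a,
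\]
and we test $H_0:\tau\le0$ against $H_1:\tau>0$. We also consider, for $0<\gamma<1$,
\[
\tau_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^t\nu_0(P_1^tr_1-P_0^tr_0).
\]
Up to the factor $1-\gamma$, this is the discounted ATE of \citet{shi2023}, with the equilibrium under the old policy as the reference distribution.

\subsection{Identifiability of ATE}
A \emph{schedule} is an infinite sequence of treatments, a \emph{word} is a finite one, and a \emph{run} is a maximal stretch of equal treatments. A \emph{design} chooses $A_t$ from the observed past and an independent random seed. Let $\mathcal D_\ell$ be the set of designs that never produce a run longer than $\ell$. A design \emph{identifies} $\tau$ over a class if two systems in the class that generate the same law of $\{(A_t,Y_t)\}_{t\ge0}$ have the same $\tau$.

We call a system \emph{masked} under a design if the data have the same law as when its outcomes are replaced by independent fair signs. This replacement keeps the system in its class and makes $\tau=0$. A masked system with $\tau>0$ therefore rules out identification, and no level-$\alpha$ test has power above $\alpha$ against it.

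\begin{thm}[Identification threshold]\label{thm:pi}
Some design with bounded runs identifies $\tau$ over $\bigcup_{\delta>0}\cM(\lambda,\delta)$ if and only if $\lambda<\pi$. More precisely:
\begin{itemize}
\item[(i)] Let $\lambda<\pi$. There are $\ell$ and $c>0$, depending only on $\lambda$, with the following property. If the run lengths are independent and uniform on $\{1,\ldots,\ell\}$, there are estimators, not depending on $\delta$, such that uniformly over $\cM(\lambda,\delta)$,
\[
\Mean|\widehat\tau-\tau|=O(T^{-c\min\{\delta,1\}}),\qquad \Mean|\widehat\tau_\gamma-\tau_\gamma|=O(T^{-c\min\{\delta,1-\gamma\}}).
\]
\item[(ii)] Let $\ell\ge1$ and $\delta=\lambda-\pi\ell/(\ell+1)>0$. Then $\cM(\lambda,\delta)$ contains a system with $\tau>0$ that is masked under every design in $\mathcal D_\ell$.
\end{itemize}
\end{thm}

In physical units, $\lambda$ is the maximal jump rate times the length of a period. Theorem \ref{thm:pi} is thus a sampling theorem: bounded runs suffice exactly when the period is short enough. Shortening the period increases the carryover from one period to the next, yet it is what makes identification possible.

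\section{Testing procedure}\label{sec:test}
\subsection{Toy examples}
Two examples show that both a departure from strict alternation and a condition such as CT are needed.

\medskip
\noindent\textbf{Example 1.} Let $A_t=0$ for even $t$ and $A_t=1$ for odd $t$. Let $\mathbb S=\{0,1\}$, and let the state jump to $a$ at rate $\delta$ under treatment $a$. Put $\rho=e^{-\delta}$ and $\prob(S_0=1)=1/(1+\rho)$. Then $\prob(S_t=1)=\rho/(1+\rho)$ in every treated period. Take $r_0=0$ and $r_1(s)=(1-\rho)\{s-\rho/(1+\rho)\}$. Every outcome has mean zero, but $\tau=(1-\rho)/(1+\rho)$. By Lemma \ref{lem:mask} in the Appendix, the outcome distribution can be chosen so that the system is masked.

\medskip
\noindent\textbf{Example 2.} Let the state store the last $\ell$ treatments, initially all zero, and let $Y_t\in\{-1,1\}$ have mean $A_tA_{t-1}\cdots A_{t-\ell}$. Then $\tau=1$, and the system is masked under every design in $\mathcal D_\ell$. The system is finite and mixes exactly in $\ell$ steps. Its transition matrices are singular, so it violates CT.

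\subsection{An overview of the proposal}\label{sec:over}
Let $\lambda\le1/4$ and $\ell\ge2$. Fix an arm $a$, and put $b=1-a$, $U=P_aP_b$ and $E=I-U$. A \emph{segment} with parameter $x\ge0$ is the random word
\[
a^\ell\, b\,(ab)^G,\qquad \prob(G=j)=x^j/(1+x)^{j+1},\quad j\ge0.
\]
It contains on average $x$ extra alternations. Its mean transition operator is
\begin{equation}\label{eq:M}
M_a(x)=P_a^{\ell-1}U(I+xE)^{-1}.
\end{equation}
As in \eqref{eq:key}, we have $M_a(-1)=P_a^{\ell-1}$. We therefore run long strings of segments at several values $x\ge0$ and extrapolate the final outcome to $x=-1$.

Choose an integer $k\ge1$. Let $J=\lceil240\lambda k\rceil$ and, for $0\le j\le J$, define
\[
x_j=\frac{j}{20J},\qquad c_j=\prod_{i\ne j}\frac{-1-x_i}{x_j-x_i},\qquad W=\sum_{j=0}^J|c_j|.
\]
An \emph{episode} for arm $a$ has three steps.
\begin{enumerate}
\item Draw an index $j$ with probability $|c_j|/W$.
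\item Run $k$ independent segments with parameter $x_j$.
\item Apply $a$ for one period, observe the outcome $Y$, and record $W\,\mathrm{sign}(c_j)Y$.
\end{enumerate}
A \emph{round} is an episode for arm 1 followed by an episode for arm 0. Each episode begins and ends with its own arm, so successive rounds form a design in $\mathcal D_\ell$. Let $Z_i$ be the first recorded value of round $i$ minus the second. After $m$ rounds, our estimator is $\bar Z_m=m^{-1}\sum_{i\le m}Z_i$.

\begin{lemma}\label{lem:bias}
We have $W\le e^{5J}$. For every system in $\cM(\lambda,\delta)$, the conditional mean of $Z_i$ given the full history before round $i$ differs from $\tau$ by at most
\[
\Delta=12e^{-\lambda k}+8e^{-\delta(\ell-1)k}.
\]
\end{lemma}

The second term is the bias bound for an uninterrupted run of length $(\ell-1)k$, although no run longer than $\ell$ is used. The bound holds from every starting state, so no washout is needed between episodes.

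\subsection{Asymptotic properties under different treatment designs}
Define the minimax risk
\[
\mathfrak R_T=\inf_{\text{design}\in\mathcal D_\ell}\ \inf_{\widehat\tau}\ \sup_{\cM(\lambda,\delta)}\Mean|\widehat\tau-\tau|.
\]

\begin{thm}[Minimax exponent]\label{thm:rate}
Let $\ell\ge2$, $\lambda\le1/4$, $0<\delta\le\lambda/2$ and $\kappa=\min\{1,\ell\delta/\lambda\}$. There are an absolute constant $c>0$ and a constant $C=C(\ell,\lambda)$ such that, for all $T\ge2$,
\[
\tfrac14(5T)^{-8\kappa}\le\mathfrak R_T\le CT^{-c\kappa}.
\]
The procedure of Section \ref{sec:over} attains the upper bound without knowledge of $\delta$.
\end{thm}

Washout arguments compare $\ell$ with $1/\delta$, the number of \emph{periods} needed to mix. Theorem \ref{thm:rate} shows that the relevant comparison is with $\lambda/\delta$, the number of \emph{jumps} needed to mix. This ratio does not change when the period is shortened. The exponent therefore stays bounded away from zero even when each run is a vanishing fraction of the mixing time.

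We turn to finite hidden state spaces, where $\lambda$ may be arbitrary. Fix a schedule $\bm a=(a_0,a_1,\ldots)$. Schedules drawn at random in advance are covered by conditioning. We call $\bm a$ \emph{recurrent} if every word that occurs in it occurs with positive lower frequency.

\medskip
\noindent\textbf{Definition 1.} A \emph{reversible automaton} is a finite directed graph with edges labelled 0 or 1, in which each vertex has at most one outgoing and at most one incoming edge with each label. It \emph{carries} $\bm a$ if $\bm a$ labels an infinite path. A \emph{$b$-cycle} is a directed cycle, possibly a loop, all of whose labels equal $b$. The schedule $\bm a$ is \emph{resolving} if every reversible automaton that carries it has both a 0-cycle and a 1-cycle.

\begin{thm}[Classification of schedules]\label{thm:finite}
Let $\bm a$ be a recurrent schedule.
\begin{itemize}
\item[(i)] If $\bm a$ is resolving, then for all $n,\lambda,\delta$ there is an estimator with
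\[
\sup_{\cM_n(\lambda,\delta)}\Mean(\widehat\tau-\tau)^2=O(1/T).
\]
\item[(ii)] Otherwise, for some $n,\lambda,\delta$, the class $\cM_n(\lambda,\delta)$ contains a system with $\tau>0$ that is masked under $\bm a$.
\end{itemize}
\end{thm}

\begin{coro}\label{cor}
\begin{itemize}
\item[(a)] A schedule is not resolving if $\sum_{j<t}a_j-\theta t$ is bounded for some rational $\theta\in(0,1)$.
\item[(b)] For irrational $\theta\in(0,1)$, the schedule $a_t=\lfloor(t+1)\theta\rfloor-\lfloor t\theta\rfloor$ is recurrent and resolving. Its runs have length at most two if $1/3<\theta<2/3$.
\item[(c)] If the run lengths are independent and uniform on $\{1,2\}$, the schedule is almost surely recurrent and resolving.
\end{itemize}
\end{coro}

Part (a) covers all nonconstant periodic designs and all permuted-block or crossover designs with a fixed block size, however large. The masked system depends only on the automaton, so randomizing within blocks does not help. Its number of states depends on the design. In contrast, each schedule in (b) and (c) works for every $n$.

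Theorem \ref{thm:finite}(i) rests on a deterministic inequality. For a system $\mathsf m$ and a law $\mu$ on its states, let
\[
F_j(\mathsf m,\mu)=\mu P_{a_0}\cdots P_{a_{j-1}}r_{a_j}.
\]

\begin{lemma}\label{lem:lip}
Let $\bm a$ be resolving. There are $L=L(\bm a,n)$ and $C_*=C_*(\bm a,n,\lambda,\delta)$ such that, for all $\mathsf m,\mathsf m'\in\cM_n(\lambda,\delta)$ and all $\mu,\mu'$,
\[
|\tau(\mathsf m)-\tau(\mathsf m')|\le C_*\max_{j<L}|F_j(\mathsf m,\mu)-F_j(\mathsf m',\mu')|.
\]
\end{lemma}

Let $t_1<t_2<\cdots$ be the starting times of successive disjoint occurrences of $a_0\cdots a_{L-1}$ in $\bm a$, and put
\[
D_m(\mathsf m,\mu)=\max_{j<L}\Big|\frac1m\sum_{i\le m}Y_{t_i+j}-F_j(\mathsf m,\mu)\Big|.
\]
The estimator in Theorem \ref{thm:finite}(i) is the ATE of a near-minimizer of $D_m$. The fitted latent model may be far from the true one, but Lemma \ref{lem:lip} forces its ATE to be close.

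\subsection{Sequential monitoring and online updating}
Choose $\alpha_m\ge0$ with $\sum_m\alpha_m\le\alpha$, for example the increments of a spending function. Setting $\alpha_m=0$ skips the $m$th look. Let $e_m(x)=\{2\log(1/x)/m\}^{1/2}$.

\medskip
\noindent\textbf{Test I.} Under the design of Section \ref{sec:over}, reject $H_0$ at the first $m$ with $\bar Z_m>\Delta+2We_m(\alpha_m)$.

\noindent\textbf{Test II.} Under a recurrent resolving schedule, reject $H_0$ at the first $m$ with
\[
\inf\{D_m(\mathsf m,\mu):\mathsf m\in\cM_n(\lambda,\delta),\ \tau(\mathsf m)\le0,\ \mu\text{ arbitrary}\}>e_m\{\alpha_m/(2L)\}.
\]
Test I stores one running mean and Test II stores $L$ of them. Both use the class parameters, including a lower bound $\delta$ on the mixing rate.

\begin{thm}[Type-I error and power]\label{thm:test}
Test I over $\cM(\lambda,\delta)$, with $\lambda\le 1/4$, and Test II over $\cM_n(\lambda,\delta)$ have type-I error at most $\alpha$. For $\alpha'\in(0,1)$, they reject by the $m$th look with probability at least $1-\alpha'$ if, respectively,
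\[
\tau>2\Delta+2W\{e_m(\alpha_m)+e_m(\alpha')\}\quad\text{and}\quad
\tau>C_*\Big\{e_m\Big(\frac{\alpha_m}{2L}\Big)+e_m\Big(\frac{\alpha'}{2L}\Big)\Big\}.
\]
\end{thm}

With a fixed number of looks and fixed spending, Test II thus has power tending to one whenever $\tau\gg T^{-1/2}$. This is the detection rate that \citet{shi2023} obtain with an observed state.

\section{Discussion}\label{sec:dis}
\subsection{Populations of units}
Suppose that $Y_t$ is an average over many units that receive the same treatment. Suppose also that, given the joint past, each unit evolves according to its own system in $\cM(\lambda,\delta)$. The units may be heterogeneous, and their transitions within a period may be dependent. The estimators in Theorems \ref{thm:pi} and \ref{thm:rate} are linear in the outcomes, and their bias bounds hold for each unit. Their error bounds and the guarantees for Test I therefore hold for the average effect, with $\lambda$ the jump rate of a single unit.

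\subsection{Limitations}
When units interact, CT must be applied to their joint state, whose jump rate can far exceed $\pi$. Theorem \ref{thm:finite} still applies to finite systems, but we give no explicit bound on $L$ or $C_*$. Some large cost is unavoidable. For $\lambda\le1/4$ and $\delta\le\lambda/n$, the construction in Appendix \ref{app:rate} shows that every design in $\mathcal D_\ell$ has worst-case error at least $1/(4e)$ over $\cM_n(\lambda,\delta)$ as long as $5T\le e^{(n-1)/(3\ell)}$.

We have not optimized numerical constants. Our proof gives $c=1/9600$ in Theorem \ref{thm:rate}, and we make no claim about performance at practical sample sizes. All results use time homogeneity. Finally, for a given $\ell\ge2$, the critical jump rate for consistent estimation lies between $1/4$ and $\pi\ell/(\ell+1)$ and tends to $\pi$ as $\ell\to\infty$. Its exact value is open.

\appendix
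\section{Technical proofs}
We use two standard martingale bounds. Suppose that $(Z_i)$ is adapted, $|Z_i|\le M$, and the conditional mean of each $Z_i$ given the past is within $\Delta$ of $\tau$. Orthogonality of martingale differences and the Azuma--Hoeffding inequality give, for either sign,
\begin{equation}\label{eq:mart}
\Mean|\bar Z_m-\tau|\le\Delta+M/\sqrt m,\qquad \prob\{\pm(\bar Z_m-\tau)>\Delta+Me_m(x)\}\le x.
\end{equation}

\subsection{Two auxiliary lemmas}
The first lemma turns a system with zero mean outcomes into one whose data carry no information.

\begin{lemma}\label{lem:mask}
Suppose that $P_a(s,\cdot)=\vartheta\chi_a+(1-\vartheta)\widetilde P_a(s,\cdot)$, where $0<\vartheta<1$, $\chi_a$ is a probability measure and $\widetilde P_a$ is a Markov kernel. Let $g_a:\mathbb S\to[-1,1]$ be measurable and let $S_0\sim\mu$. There is a system with these kernels and with $r_a=\vartheta g_a$ that is masked under every design whose possible schedules all satisfy
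\[
\mu P_{a_0}\cdots P_{a_{t-1}}g_{a_t}=0\quad\text{for all }t\ge0.
\]
\end{lemma}
\begin{proof}
Given $(S_t,A_t)=(s,a)$, with probability $\vartheta$ draw $S_{t+1}\sim\chi_a$ and an independent sign $Y_t$ with mean $g_a(s)$. Otherwise draw $S_{t+1}\sim\widetilde P_a(s,\cdot)$ and an independent fair sign. For $y=\pm1$,
\[
\prob(Y_t=y,S_{t+1}\in\cdot\mid s,a)=\tfrac12\{P_a(s,\cdot)+y\vartheta g_a(s)\chi_a\}.
\]
Condition on the seed of the design. Suppose that $S_t$ has law $\mu_t=\mu P_{A_0}\cdots P_{A_{t-1}}$ given the observed past, as it does for $t=0$. Integrating the display against $\mu_t$ gives $\frac12\mu_tP_{A_t}$. So $Y_t$ is conditionally a fair sign, and the supposition holds at $t+1$.
\end{proof}

The second lemma realizes a given linear recursion as the mean of a jump process. A \emph{reset} is a jump whose destination does not depend on the current state. Resets at rate $\delta$ give the decomposition in Lemma \ref{lem:mask} with $\vartheta=1-e^{-\delta}$, and hence GM by Doeblin's coupling.

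\begin{lemma}\label{lem:real}
Let $H_0,H_1$ be bounded skew-adjoint operators on a separable real Hilbert space, let $d_0,d_1$ be vectors, and let $\delta>0$. Let $\beta>0$ satisfy $\beta\ge\max_a\|H_a\|$ in the Hilbert operator norm, and put $\lambda=\beta+\delta$. For some $\epsilon>0$ there is a process on the unit ball that satisfies CT, resets at rate $\delta$, and obeys
\[
\Mean(S_{t+1}\mid S_t=s,A_t=a)=e^{-\lambda}e^{H_a}s+\epsilon d_a.
\]
In finite dimension and for large $\beta$, the state space can be a finite subset of the ball containing $0$.
\end{lemma}
\begin{proof}
Under treatment $a$, jump at rate $\beta$ from $s$ to $H_as/\beta$, and at rate $\delta$ to a point $\epsilon\widetilde d_a$. The mean solves $\dot z=(H_a-\lambda I)z+\delta\epsilon\widetilde d_a$. After one period it equals
\[
e^{-\lambda}e^{H_a}s+\delta\epsilon(\lambda I-H_a)^{-1}(I-e^{-\lambda}e^{H_a})\widetilde d_a.
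\]
The operator applied to $\widetilde d_a$ is invertible, since $H_a$ is skew-adjoint and $e^{H_a}$ is orthogonal. Choose $\widetilde d_a$ so that the last term is $\epsilon d_a$, and then take $\epsilon$ small.

In finite dimension, let $\mathbb S$ consist of $0$, an orthonormal basis and its negatives. Its convex hull contains a neighbourhood of $0$. For large $\beta$ and small $\epsilon$, each destination above can be replaced by a random point of $\mathbb S$ with the same mean. The equation for the mean is unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pi}}
The first assertion follows from (i) and (ii), because $\pi\ell/(\ell+1)<\pi$ for every $\ell$. For a word $w=w_1\cdots w_j$, let $R(w)=P_{w_1}\cdots P_{w_{j-1}}r_{w_j}$. This is the mean of the last outcome as a function of the starting state.

\medskip
\noindent\textbf{Part 1: short runs approximate the identity.} Let $\lambda<\pi$, and choose $\xi>1$ with $\lambda\xi<\pi$. The compact set $\Omega=\{e^{\lambda(\zeta-1)}:|\zeta|\le\xi\}$ lies in the simply connected domain $\mathbb C\setminus(-\infty,0]$. By Runge's theorem, $1/z$ is a uniform limit of polynomials on $\Omega$. Hence there is a polynomial $p$ with $p(0)=0$ and $|p-1|\le(\xi-1)/(4\xi)$ on $\Omega$. As $\Omega$ is symmetric about the real axis, we may take $p$ to have real coefficients.

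By Cauchy's estimates, the Taylor coefficients of $\zeta\mapsto p(e^{\lambda(\zeta-1)})-1$ have absolute sum at most $1/4$. Since $\|K_a\|=1$, CT gives $\|p(P_a)-I\|\le1/4$. Set $\ell=\deg p+1$ and $B=p(P_0)p(P_1)$. Then
\[
\|B\|\le25/16,\qquad\|I-B\|\le9/16.
\]

\noindent\textbf{Part 2: short runs emulate every word.} Call a word \emph{admissible} if it starts with 0 and has no run longer than $\ell$. We claim that there is $C_0=C_0(\lambda)$ with the following property. For every word $w$ of length $k'\le k$, there are coefficients $c_u$, indexed by admissible words of length at most $20\ell k$ and not depending on the system, such that
\begin{equation}\label{eq:emul}
\sum_u|c_u|\le C_0^k,\qquad\Big\|R(w)-\sum_uc_uR(u)\Big\|\le2e^{-k}.
\end{equation}

In the product defining $R(w)$, substitute
\[
P_0=(P_0B)B^{-1},\qquad P_1=B^{-1}(BP_1),\qquad r_a=B^{-1}(Br_a).
\]
Replace each of the $k'$ factors $B^{-1}$ by $\sum_{j\ge0}z^j(I-B)^j$, and call the result $\Phi(z)$. Then $\Phi(1)=R(w)$. For $|z|\le3/2$ the series has norm at most $32/5$, so $\|\Phi(z)\|\le10^k$. By Cauchy's estimates, the Taylor polynomial of $\Phi$ of degree $9k$ has error at $z=1$ at most
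\[
10^k\sum_{j>9k}(2/3)^j=2\{10(2/3)^9\}^k\le2e^{-k}.
\]

The value of this polynomial at 1 is a sum of $\binom{9k+k'}{k'}\le2^{10k}$ products. Each product has at most $10k$ factors. The last factor is $Br_a$, and the others are among $I-B$, $P_0B$ and $BP_1$. Since $p(0)=0$, each of these three is a linear combination of $I$ and the operators $P_0^iP_1^j$ with $1\le i,j\le\ell$. The last factor is a combination of the functions $P_0^iP_1^jr_a$ with $1\le i,j\le\ell-1$. Expanding therefore produces only terms $R(u)$ with $u$ admissible and of length at most $20\ell k$.

If $h$ is the absolute sum of the coefficients of $p$, the coefficients of each factor have absolute sum at most $1+h^2$. This proves \eqref{eq:emul} with $C_0=\{2(1+h^2)\}^{10}$.

\medskip
\noindent\textbf{Part 3: proof of (i).} By GM, uniformly in the starting state,
\begin{align*}
R(1^k)-R(0^k)&=\tau+O(e^{-\delta k}),\\
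(1-\gamma)\sum_{j<k}\gamma^jR(0^k1^{j+1})-R(0^k)&=\tau_\gamma+O(e^{-\delta k}+\gamma^k).
\end{align*}
Apply \eqref{eq:emul} with $2k$ in place of $k$. Either left-hand side is then within $4e^{-2k}$ of a combination $\sum_uc_uR(u)$ of admissible words of length at most $N=40\ell k$, with $\sum_u|c_u|\le2C_0^{2k}$.

Let $t_1$ be the first time at which a 0-run starts, and let $t_{i+1}$ be the first such time at or after $t_i+N$. Then $t_1\le\ell$ and $t_{i+1}-t_i\le N+2\ell$. Given the history up to $t_i$, including $S_{t_i}$, the run lengths from $t_i$ onwards are independent and uniform. So the next $|u|$ treatments spell $u$ with a known probability $\mathrm{pr}(u)\ge\ell^{-N}$. Define
\[
Z_i=\sum_u\frac{c_u}{\mathrm{pr}(u)}\,\mathbb I(A_{t_i}\cdots A_{t_i+|u|-1}=u)\,Y_{t_i+|u|-1}.
\]
Its conditional mean is $\sum_uc_uR(u)(S_{t_i})$, and $|Z_i|\le C_1^k$ for some $C_1=C_1(\lambda)\ge e$.

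Take $c=1/(5\log C_1)$, $k=\lfloor c\log T\rfloor$ and $m=\lfloor(T-\ell)/(N+2\ell)\rfloor$. Then $C_1^k/\sqrt m=O(T^{-3/10}\sqrt{\log T})=O(T^{-c})$, and \eqref{eq:mart} gives both bounds in (i).

\medskip
\noindent\textbf{Part 4: proof of (ii).} Now let $N=\ell+1$. Let $\Gamma$ be the free product of two cyclic groups of order $N$, with generators $\mathsf g_0,\mathsf g_1$ and identity $o$. By the normal form in a free product, a nonempty word with no run longer than $\ell$ does not represent $o$.

Consider the complex Hilbert space of square-summable functions on $\Gamma$. Left translation $T_a$ by $\mathsf g_a$ is unitary of order $N$. Let $\Pi_{a,j}$ be its spectral projection for the eigenvalue $e^{2\pi\mathrm ij/N}$, and set
\[
H_a=\frac{\mathrm i\pi}{N}\sum_{j=0}^{\ell}(2j-\ell)\Pi_{a,j}.
\]
Then $H_a$ is skew-adjoint with norm $\pi\ell/N$, and $e^{H_a}=\omega T_a$ with $\omega=e^{-\mathrm i\pi\ell/N}$. Regard the space as real, and apply Lemma \ref{lem:real} with $\beta=\pi\ell/N$, $d_a=\omega T_a\mathbb I_{\{o\}}$ and $S_0=0$. With $\rho=e^{-\lambda}$, the mean state under a fixed schedule is
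\[
z_t=\epsilon\sum_{j=1}^t\rho^{j-1}\omega^j\,\mathbb I_{\{\mathsf g_{a_{t-1}}\cdots\mathsf g_{a_{t-j}}\}}.
\]
If no run is longer than $\ell$, then $z_t(o)=0$ for all $t$. Under constant treatment 1, the terms with $N\mid j$ contribute to $z_t(o)$. Since $\omega^N=(-1)^\ell$,
\[
(-1)^\ell z_t(o)\longrightarrow\frac{\epsilon\rho^{N-1}}{1-(-1)^\ell\rho^N}>0.
\]
Lemma \ref{lem:mask} with $g_0=0$ and $g_1(s)=(-1)^\ell\mathrm{Re}\,s(o)$ gives the required system.\qed

\subsection{Proof of Lemma \ref{lem:bias}}
We have $\prod_{i\ne j}|x_j-x_i|=j!(J-j)!/(20J)^J$ and $|1+x_i|\le21/20$. Hence
\[
W\le(21J)^J2^J/J!\le(42e)^J\le e^{5J}.
\]

By CT, $U=e^{-2\lambda}I+(1-e^{-2\lambda})K$ for a Markov kernel $K$. So $\|E\|\le2(1-e^{-2\lambda})\le\min\{4\lambda,4/5\}$. For $x\ge0$, summing the geometric series gives $\Mean U^G=\{(1+x)I-xU\}^{-1}=(I+xE)^{-1}$, which proves \eqref{eq:M}. Put $\Phi_a(x)=M_a(x)^kr_a$. An episode that starts in state $s$ records a value with mean $\sum_jc_j\Phi_a(x_j)(s)$.

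For complex $|x|\le6/5$ we have $\|xE\|\le\min\{4.8\lambda,0.96\}$. Also, $(1-y)^{-1}\le e^{4y}$ on $[0,0.96]$. Thus $\Phi_a$ is analytic on a neighbourhood of this disc, and $\|\Phi_a\|\le e^{20\lambda k}$ on the disc. Hermite's formula for the interpolation error reads
\[
\Phi_a(-1)-\sum_jc_j\Phi_a(x_j)=\frac1{2\pi\mathrm i}\oint_{|z|=6/5}\frac{\Phi_a(z)}{z+1}\prod_{j=0}^J\frac{-1-x_j}{z-x_j}\,dz.
\]
The right-hand side has norm at most $6e^{20\lambda k}(21/23)^{J+1}$. This is at most $6e^{-\lambda k}$, because $\log(23/21)>0.09$ and $J\ge240\lambda k$. By GM, $\Phi_a(-1)=P_a^{(\ell-1)k}r_a$ is within $4e^{-\delta(\ell-1)k}$ of $\eta_a$. Adding the bounds for the two arms gives $\Delta$.\qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\textbf{Part 1: upper bound.} Take $k=\lceil\log T/(4800\lambda)\rceil$ and $m=\lfloor T/(10k\ell)\rfloor$. By enlarging $C$ we may assume $m\ge1$. Report $\bar Z_m$ if $m$ rounds are complete by time $T$, and report 0 otherwise. The round lengths are i.i.d., with mean at most $2\{k(\ell+1.1)+1\}\le5k\ell$ and variance $O(k^2)$. By Chebyshev's inequality, the second case has probability $O(k/T)$.

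Lemma \ref{lem:bias} gives $W=O(T^{1/4})$ and
\[
\Delta\le12T^{-1/4800}+8T^{-(\ell-1)\delta/(4800\lambda)}\le20T^{-\kappa/9600}.
\]
Apply \eqref{eq:mart} with $M=2W$ to the experiment continued for $m$ rounds. The risk is at most $20T^{-\kappa/9600}+O(T^{-1/4}\sqrt{\log T})$, with a constant depending only on $\ell$ and $\lambda$.

\medskip
\noindent\textbf{Part 2: lower bound.} Let $\mathbb S=\{0,\ldots,k\}$, $S_0=0$ and $\beta=\lambda-\delta$, with $k$ chosen below. Under treatment 0, reset to 0 at rate $\lambda$. Under treatment 1, reset to 0 at rate $\delta$ and move from $s$ to $\min\{s+1,k\}$ at rate $\beta$. Conditions CT and GM hold.

We compare two systems with these dynamics. In the first, the outcomes are independent fair signs, so $\tau=0$. The second differs only in that $Y_t=1$ whenever $A_t=1$ and $S_t=k$. Under constant treatment 1, the state equals $k$ exactly when the last $k$ jumps were all upward moves. So the second system has $\tau=\tau^*:=(1-\delta/\lambda)^k$.

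Fix a schedule with no run longer than $\ell$. Let $z=1+1/(2\ell)$, and let $V(t)=\Mean z^{S_t}\ge1$ in continuous time. Then
\[
\dot V\le\beta V/(2\ell)\ \text{ under treatment 1},\qquad \dot V\le-\beta(V-1)\ \text{ under treatment 0}.
\]
Start from a time at which $V\le2$. During at most $\ell$ treated periods, $V$ stays at most $2e^{\beta/2}$. After one further control period,
\[
V\le1+e^{-\beta}(2e^{\beta/2}-1)=2-(1-e^{-\beta/2})^2\le2.
\]
By induction, $V\le2e^{1/8}<5/2$ at all times. Since $\log z\ge1/(3\ell)$, Markov's inequality gives
\[
\prob(S_t=k\text{ for some integer }t<T)\le\tfrac52Te^{-k/(3\ell)}\le\tfrac12\quad\text{if }k\ge3\ell\log(5T).
\]
In the first system the treatments are independent of the hidden jump clocks, even under an adaptive design. This bound therefore holds for every design in $\mathcal D_\ell$. The two systems can be coupled to agree until state $k$ is occupied at an integer time. So their data laws are within total variation distance $1/2$, and Le Cam's two-point inequality gives a worst-case risk of at least $\tau^*/4$.

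Take $k=\lceil3\ell\log(5T)\rceil\le4\ell\log(5T)$. As $\delta/\lambda\le1/2$,
\[
\tau^*\ge e^{-2k\delta/\lambda}\ge(5T)^{-8\ell\delta/\lambda}.
\]
This proves the lower bound when $\ell\delta/\lambda\le1$. Otherwise $\kappa=1$. In that case compare two one-state systems with sign outcomes, $r_0=0$, and $r_1=0$ or $r_1=1/T$. Their total variation distance is at most $1/2$, so $\mathfrak R_T\ge1/(4T)$, which suffices.\qed

\medskip
The statement in Section \ref{sec:dis} follows by taking $k=n-1$, since $(1-1/n)^{n-1}\ge1/e$.

\subsection{Proof of Lemma \ref{lem:lip}}
We show that a suitable multiple of $\eta_b-\eta_b'$ lies in the ideal generated by the differences in mean outcomes.

\medskip
\noindent\textbf{Part 1: finite quotients.} We need the classical fact that a nonzero element $g$ of a finitely generated commutative ring has a nonzero image in some finite quotient ring. To see this, let $\mathfrak n$ be a maximal ideal containing the annihilator of $g$. By Krull's intersection theorem, every element of $\bigcap_j\mathfrak n^j$ is annihilated by an element of $1+\mathfrak n$. So $g\notin\mathfrak n^j$ for some $j$. A field that is finitely generated as a ring is finite, and the ring is Noetherian. Hence the quotient by $\mathfrak n^j$ is finite. See \citet[Chapters 7 and 10]{atiyah1969} for these results.

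\medskip
\noindent\textbf{Part 2: a polynomial for the target.} Regard the entries of $P_0,P_1,r_0,r_1,\mu$ and of their primed copies as indeterminates. Eliminate one entry from each row of each matrix, and from $\mu$ and $\mu'$, by requiring unit row sums. Let $\mathcal A$ be the resulting polynomial ring over $\mathbb Z$ with the inverses of the four determinants adjoined. It is finitely generated. Let $\mathcal I$ be the ideal generated by
\[
f_j=\mu P_{a_0}\cdots P_{a_{j-1}}r_{a_j}-\mu'P'_{a_0}\cdots P'_{a_{j-1}}r'_{a_j},\qquad j\ge0.
\]

Fix $b\in\{0,1\}$. Since the rows of $P_b$ sum to one, $\det(zI-P_b)=(z-1)q(z)$ with $q\in\mathcal A[z]$. Define $q'$ from $P_b'$ in the same way; the prime does not denote a derivative. The Cayley--Hamilton theorem gives $q(P_b)P_b=q(P_b)$. For a real stochastic matrix with $P_b^k\to\bm1\nu_b$, it follows that
\begin{equation}\label{eq:q}
q(P_b)=q(1)\bm1\nu_b.
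\end{equation}
This applies on the open set of stochastic matrices with positive entries. Hence all rows of $q(P_b)$ are equal as vectors of polynomials. Call the common row $y$, and define $y'$ likewise. Put
\[
g_b=q'(1)\,yr_b-q(1)\,y'r_b'\in\mathcal A,\qquad h=qq'.
\]
Then $h(P_b)=q'(1)q(P_b)$ and $h(P_b')=q(1)q'(P_b')$. So, over any quotient of $\mathcal A$ and for any row vectors $x,x'$ with unit sums,
\begin{equation}\label{eq:g}
g_b=xh(P_b)r_b-x'h(P_b')r_b'.
\end{equation}

\noindent\textbf{Part 3: $g_b\in\mathcal I$.} Suppose not. By Part 1, $g_b$ is nonzero in some finite quotient $\bar{\mathcal A}$ of $\mathcal A/\mathcal I$. Form a graph whose vertices are the pairs $(x,x')$ of row vectors in $\bar{\mathcal A}^n$ with unit sums. Draw an edge labelled $a$ from $(x,x')$ to $(xP_a,x'P_a')$ exactly when $xr_a=x'r_a'$.

The matrices are invertible over $\bar{\mathcal A}$, so this is a reversible automaton. Every $f_j$ vanishes in $\bar{\mathcal A}$, so the automaton carries $\bm a$, starting from $(\mu,\mu')$. As $\bm a$ is resolving, some vertex $(x,x')$ lies on a $b$-cycle. Then $xP_b^kr_b=x'(P_b')^kr_b'$ for all $k\ge0$. By \eqref{eq:g}, $g_b=0$ in $\bar{\mathcal A}$, a contradiction.

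\medskip
\noindent\textbf{Part 4: the inequality.} By Part 3, there are a finite $L$ and elements $c_{b,j}\in\mathcal A$ such that $g_b=\sum_{j<L}c_{b,j}f_j$ for $b=0,1$. Evaluate this identity at two systems in $\cM_n(\lambda,\delta)$ and two laws $\mu,\mu'$. All indeterminates take values in $[-1,1]$, and CT gives $\det P_a=e^{\lambda(\mathrm{tr}K_a-n)}\ge e^{-n\lambda}$. So the $c_{b,j}$ are uniformly bounded.

By \eqref{eq:q}, $g_b=q(1)q'(1)(\eta_b-\eta_b')$. By GM, all roots of $q$ and $q'$ have modulus at most $e^{-\delta}$. Therefore $|q(1)q'(1)|\ge(1-e^{-\delta})^{2n-2}$, and the lemma follows.\qed

\subsection{Proof of Theorem \ref{thm:finite}}
\textbf{Part 1: proof of (i).} By recurrence, the number $m$ of disjoint occurrences of $a_0\cdots a_{L-1}$ completed by time $T$ is at least a constant multiple of $T$ for large $T$. Let $\mathsf m$ be the true system and let $\bar\mu_m$ be the empirical law of $S_{t_1},\ldots,S_{t_m}$. The conditional mean of $Y_{t_i+j}$ given the history up to $t_i$ is $R(a_0\cdots a_j)(S_{t_i})$. These conditional means average to $F_j(\mathsf m,\bar\mu_m)$. Since the occurrences are disjoint, the Azuma--Hoeffding inequality gives
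\begin{equation}\label{eq:D}
\prob\{D_m(\mathsf m,\bar\mu_m)>x\}\le2Le^{-mx^2/2}.
\end{equation}
Choose $(\widehat{\mathsf m},\widehat\mu)$ within $1/m$ of the infimum of $D_m$. A measurable choice is obtained by searching a countable dense set of parameters. Lemma \ref{lem:lip} gives
\[
|\tau(\widehat{\mathsf m})-\tau|\le C_*\{2D_m(\mathsf m,\bar\mu_m)+1/m\}.
\]
Integrating \eqref{eq:D} proves (i).

\medskip
\noindent\textbf{Part 2: proof of (ii).} Take a reversible automaton with vertex set $\cV$ that carries $\bm a$ and has no 1-cycle. If instead it has no 0-cycle, exchange the labels and the sign of the outcome. The edges labelled $a$ define a partial injection of $\cV$, which we extend to a permutation $\sigma_a$.

Define a unitary operator $O_a$ on $\mathbb C^{\cV}$ by $(O_az)(\sigma_av)=z(v)$, and write $O_a=e^{H_a}$ with $H_a$ skew-adjoint. Let $d_a(v)=1$ if $v$ has no incoming edge labelled $a$, and let $d_a(v)=0$ otherwise. Lemma \ref{lem:real}, with $S_0=0$, gives a finite-state process whose mean satisfies
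\[
z_0=0,\qquad z_{t+1}(\sigma_{a_t}v)=\rho z_t(v)+\epsilon d_{a_t}(\sigma_{a_t}v),\qquad\rho=e^{-\lambda}.
\]
Let $v_0,v_1,\ldots$ be a path labelled by $\bm a$. Then $v_{t+1}=\sigma_{a_t}v_t$ and $d_{a_t}(v_{t+1})=0$. By induction, $z_t(v_t)=0$, and so $\prod_vz_t(v)=0$ for all $t$.

Under constant treatment 1, $z_t(v)\to\epsilon\sum_{j\ge0}\rho^jd_1(\sigma_1^{-j}v)$. This limit is positive for every $v$, because an orbit of $\sigma_1$ on which $d_1$ vanishes would be a 1-cycle.

Now run independent copies $(S_t^{(v)})_{v\in\cV}$ of the process under the same treatments. Their joint state is finite and satisfies CT with rate $|\cV|\lambda$. All copies reset within a period with probability $\vartheta=(1-e^{-\delta})^{|\cV|}$. This gives the decomposition in Lemma \ref{lem:mask}, and GM with rate $-\log(1-\vartheta)$. Take
\[
g_0=0,\qquad g_1\big((s^{(v)})_{v\in\cV}\big)=\prod_{v\in\cV}\mathrm{Re}\,s^{(v)}(v).
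\]
By independence, the mean of $g_1$ at time $t$ is $\prod_vz_t(v)$. Lemma \ref{lem:mask} now gives a system with $\eta_1>0=\eta_0$ that is masked under every schedule carried by the automaton.\qed

\subsection{Proof of Corollary \ref{cor}}
(a) The quantity $\sum_{j<t}a_j-\theta t$ takes finitely many values. Use them as vertices, and draw an edge labelled $a$ from $v$ to $v+a-\theta$ whenever both are vertices. This reversible automaton carries the schedule and has no 0-cycle or 1-cycle.

\medskip
For (b) and (c), fix a reversible automaton that carries the schedule. A \emph{subword} is a block of consecutive letters. Let $\cV(u)$ be the set of endpoints of paths labelled $u$. It is nonempty for every subword of the schedule. Each letter acts on the vertices as a partial injection, so $|\cV(w)|\le|\cV(u)|$ whenever $u$ is a subword of $w$.

\medskip
(b) The schedule is Sturmian \citep[Chapter 2]{lothaire2002}. It has exactly $j+1$ subwords of each length $j$, and each subword recurs with bounded gaps. In particular it is recurrent. Three consecutive ones require $3\theta>2$, and three consecutive zeros require $3\theta<1$.

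Call $w$ \emph{special} if both $0w$ and $1w$ are subwords. Every subword extends to the left, so counting shows that there is exactly one special word of each length. A prefix of a special word is special. Hence every special word $w$ has a special extension $wa$.

Let $(*_j)$ be the following statement. There are nonempty vertex sets $\cV_j(u)$, indexed by the subwords $u$ of length $j$, such that for every subword $w$ of length $j+1$, the last letter of $w$ maps $\cV_j(w^-)$ bijectively onto $\cV_j(w^+)$. Here $w^-$ and $w^+$ are the prefix and suffix of $w$ of length $j$.

Choose a subword $u_*$ that minimizes $|\cV(u_*)|$, and choose $N$ so that every subword of length $N$ contains $u_*$. For a subword $w$ of length $N+1$, the last letter maps $\cV(w^-)$ onto $\cV(w)\subseteq\cV(w^+)$. All three sets have the minimal size. So $(*_N)$ holds with $\cV_N(u)=\cV(u)$.

Suppose that $(*_j)$ holds with $j\ge1$. Let $w$ be the special word of length $j-1$, with special extension $wa$. The letter $a$ maps both $\cV_j(0w)$ and $\cV_j(1w)$ bijectively onto $\cV_j(wa)$. By injectivity, these two sets are equal. Thus $\cV_j(u)$ never depends on the first letter of $u$, and deleting that letter defines the sets $\cV_{j-1}$. Since every subword extends to the left, $(*_{j-1})$ follows.

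Finally, $(*_0)$ provides a nonempty finite set that both letters permute. It contains a 0-cycle and a 1-cycle.

\medskip
(c) By the law of large numbers, almost surely every word with no run longer than two occurs with positive frequency. This gives recurrence and shows that all concatenations of the blocks $01$ and $011$ occur. Among these concatenations, choose $u_*$ to minimize $|\cV(u_*)|$. Let $\cV_*$ be the union of the sets $\cV(u_*w)$ over all concatenations $w$.

By minimality, both blocks are defined on all of $\cV_*$. They map it injectively into itself, so they permute it. Every vertex of $\cV_*$ is therefore reached from $\cV_*$ by $01$, and one further 1 leads back into $\cV_*$. So the letter 1 permutes $\cV_*$. Since $01$ also does, injectivity shows that the letter 0 permutes $\cV_*$ as well.\qed

\subsection{Proof of Theorem \ref{thm:test}}
For Test I, apply \eqref{eq:mart} with $M=2W$ and the $\Delta$ of Lemma \ref{lem:bias}. If $\tau\le0$, the boundary is crossed at look $m$ with probability at most $\alpha_m$. Summing over $m$ bounds the type-I error. With probability at least $1-\alpha'$, we have $\bar Z_m\ge\tau-\Delta-2We_m(\alpha')$. Under the stated condition, this exceeds the boundary.

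For Test II, under $H_0$ the infimum is at most $D_m(\mathsf m,\bar\mu_m)$. By \eqref{eq:D}, it exceeds the boundary with probability at most $\alpha_m$, and we again sum over $m$. Under $H_1$, Lemma \ref{lem:lip} shows that the infimum is at least $\tau/C_*-D_m(\mathsf m,\bar\mu_m)$. Applying \eqref{eq:D} with $x=e_m\{\alpha'/(2L)\}$ gives the power bound.\qed

\end{document}
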